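# Nodal Identifiability for World Models: Nonlinear Encoders, Crossing Obstructions, and a Sharp Surplus Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear world model with square encoder and decoder and diagonal latent dynamics recovers the factors of a linear system when their spectra are disjoint. We ask what remains true when the encoder is an arbitrary continuous map and the latent space is larger than the state. We study independent noisy factors whose joint transition operator has simple spectrum, and models that reconstruct the state and predict the conditional mean of the next latent code. Complex poles require one further condition, which is automatic for Gaussian linear systems. First, we show that every square model is factor-aligned, with no constraint on the distribution of the code. Second, if the latent dimension exceeds the state dimension by $e$ and each factor has dimension at most $d$, then all but $(d+2)e$ factors can be decoded from coordinates that depend on them alone. This bound is attained for every $d$ and $e$. Third, the conclusions are stable when the reconstruction error, and the product of the prediction residual and the decoder's Lipschitz constant, are small. The proofs combine a Borsuk–Ulam obstruction at crossings of nodal sets with the Gallai–Edmonds structure theorem. The results apply to almost every stable block-diagonal linear system with independent Gaussian factor noise, however weak, and fail without noise.

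## 1 Introduction

A world model is easier to interpret and recombine when separate latent coordinates describe separate parts of the world. Mai et al. [2026, Theorem 3] show that a diagonal latent transition can force this separation. If $A=\bigoplus_k A_k$ has disjoint factor spectra, and square matrices satisfy $CE=I$ and $C\Lambda E=A$ with $\Lambda$ diagonal, then each latent coordinate belongs to one factor. Their proof uses polynomial spectral projectors and depends on the linearity of $E$. They leave the nonlinear case to future work.

In this paper, we ask whether the same architecture identifies factors when the encoder is nonlinear, and how many factors each additional latent dimension can entangle. A simple example suggests that nothing survives. For $(x,y)\mapsto(a_1x,a_2y)$ with $0<a_2<a_1<1$, the encoder
$$(x,\;y+|x|^{\rho}),\qquad \rho=\log a_2/\log a_1,$$
is a $C^1$ diffeomorphism with exactly diagonal latent dynamics, and it mixes the factors.

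Process noise changes the answer. A coordinate whose conditional mean is predicted by a diagonal transition is an eigenfunction of the transition operator. For independent factors with simple joint spectrum, it is a product of factor eigenfunctions. Stationarity forces the nonconstant real ones to change sign, so the zero set of a coordinate involving two factors contains two sheets that cross. We show that an injective encoder must spend one extra dimension on each of any family of disjoint crossings.

Let $D$ be the state dimension, $m$ the latent dimension, and $d$ the largest factor dimension. Theorem 1 proves the crossing bound and deduces factor alignment when $m=D$. Theorem 2, the main result, shows that
$$\#\{\text{entangled factors}\}\le(d+2)(m-D),$$
regardless of the number of factors. Theorem 3 attains equality for every $d$ and every surplus. Theorem 4 treats approximate models. Theorem 5 verifies the assumptions for generic Gaussian linear systems, and shows that square encoders are then necessarily linear if $d\le2$.

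The contribution is a source of identifiability that uses only reconstruction and one conditional moment. The learned coordinates need not be independent, Gaussian, white, or slow, and the poles need not be the leading ones.

## 2 Related Work

**Identifiability of world models.** Mai et al. [2026] treat linear encoders, including rectangular ones with invariant range. Their theorem needs neither noise nor non-resonance. Klindt et al. [2026] prove linear identifiability for measurable encoders in an isotropic Gaussian world. Their guarantee holds at the optimum of an alignment loss, under a Gaussian constraint on the code and with $m=D$. They study mismatched dimensions experimentally. Our results cover nonlinear non-Gaussian factors and every $m$, but exclude their isotropic case, which has repeated eigenvalues.

**Nonlinear ICA.** Temporal dependence [Hyvärinen and Morioka, 2017], auxiliary variables [Khemakhem et al., 2020], and knowledge of mechanisms [Ahuja et al., 2022] can identify nonlinear representations. Sorrenson et al. [2020] allow an unknown latent dimension, given labels and an exponential-family model. For stochastic sources, these approaches fit distributions or density ratios. We constrain only the conditional mean. To our knowledge, no bound on entanglement in terms of latent surplus was known in this setting.

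**Eigenfunctions of product systems.** The product form of eigenfunctions is classical. It underlies spectral nonlinear ICA [Singer and Coifman, 2008], extended slow feature analysis [Sprekeler et al., 2014], and product manifold learning [Zhang et al., 2021]. These are the closest antecedents of our work, and the last two give algorithms that detect and discard product eigenfunctions. Kozdoba and Mannor [2026] show that products can crowd entire factors out of the leading spectrum, and Chen and Meilă [2019] select eigenfunctions that give an embedding. We constrain every injective selection. For deterministic attractors, uniqueness of eigenfunctions instead rests on smoothness and non-resonance [Kvalheim and Revzen, 2021]. The example in Section 1 is the standard obstruction there.

**Topological and combinatorial tools.** Our crossing argument adapts the deleted-product method of van Kampen and Flores and the homotopy proof of the Borsuk–Ulam theorem [Matoušek, 2003]. For real scalar factors, its local form is the known non-embeddability of products of triods; see Skopenkov [2003]. The counting argument uses the Gallai–Edmonds theorem and a standard twin-vertex gadget [Lovász and Plummer, 1986].

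## 3 Theoretical Framework

We begin with square models, pass to overcomplete models, and then consider approximation and linear systems. Proof sketches follow the statements, and Appendix A contains the full proofs.

### 3.1 Definitions

The state is $s=(s^{(1)},\dots,s^{(K)})\in\mathcal S=\prod_k\mathcal S_k$, where $\mathcal S_k\subseteq\mathbb R^{d_k}$ is nonempty, open, and connected, and $d_k\ge1$. Put $D=\sum_kd_k$ and $d=\max_kd_k$. The transition operator is $Pf(s)=\mathbb E[f(s_{t+1})\mid s_t=s]$.

**Definition 1 (Diagonal world model).** *A diagonal world model consists of a continuous encoder $\mathcal E=(z_1,\dots,z_n)$, nonzero poles $\lambda_1,\dots,\lambda_n$, and a decoder $\mathcal D$. If $\lambda_i$ is real, then $z_i$ is real-valued and has width $w_i=1$. Otherwise $z_i$ is complex-valued and $w_i=2$. The latent dimension is $m=\sum_iw_i$. The model is exact if each $z_i$ is square-integrable under the stationary law and*
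$$Pz_i=\lambda_iz_i\quad\text{for all }i,\qquad \mathcal D(\mathcal E(s))=s\quad\text{for all }s\in\mathcal S.$$

No regularity is imposed on $\mathcal D$, so reconstruction just means that $\mathcal E$ is injective. Any continuous injective observation map can be absorbed into $\mathcal E$. The latent prediction risk is
$$\mathbb E|z_i(s_{t+1})-\lambda_iz_i(s_t)|^2=\|Pz_i-\lambda_iz_i\|_{L^2}^2+\mathbb E\operatorname{Var}(z_i(s_{t+1})\mid s_t),$$
and exactness sets its systematic part to zero. For square linear maps and a linear system with centered noise, exactness is equivalent to zero multi-lag loss in the sense of Mai et al. [2026].

**Definition 2 (Alignment).** *The support $S_i$ is the set of factors on which $z_i$ depends. The coordinate is pure for $k$ if $S_i=\{k\}$, and mixed if $|S_i|\ge2$. Factor $k$ is aligned if its pure coordinates are jointly injective on $\mathcal S_k$, and entangled otherwise.*

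**Definition 3 (Crossing).** *A crossing is a coordinate $i$ together with two distinct factors in $S_i$. Crossings are disjoint if they share no coordinate and no factor.*

**Standing assumptions.** Each result names the assumptions it uses.

**Assumption 1 ((S1) Independent stationary factors).** *We have $P=P_1\otimes\cdots\otimes P_K$, where $P_k$ is a Markov kernel on $\mathcal S_k$ with a stationary law $\pi_k$ of full support. Write $\pi=\bigotimes_k\pi_k$.*

**Assumption 2 ((S2) Simple spectrum).** *Every nonzero eigenvalue of $P$ on $L^2(\pi;\mathbb C)$ has a one-dimensional eigenspace.*

**Assumption 3 ((S3) No free phase).** *Every continuous eigenfunction of $P_k$ in $L^2(\pi_k)$ with nonreal eigenvalue vanishes on some nonempty $C^1$ submanifold of codimension one or two.*

**Assumption 4 ((S4) Compactness).** *For some continuous $V\ge1$ in $L^2(\pi)$, the operator $P$ is compact on the space $C_V$ of continuous functions with $\|f\|_V:=\sup|f|/V<\infty$. Its nonzero eigenvalues there are algebraically simple.*

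Assumption 2 strengthens disjointness of factor spectra. Theorems 1 and 2 use it only at the learned poles, and do not need Assumption 3 if those poles are real.

### 3.2 Square Identifiability by Nodal Crossings

**Theorem 1 (Crossing bound and nonlinear factor alignment).** *Under Assumptions 1–3, an exact model with $\nu$ disjoint crossings satisfies*
$$m\ge D+\nu.$$
*If $m=D$, then every coordinate is pure and, after reordering,*
$$\mathcal E(s)=\big(\mathcal E_1(s^{(1)}),\dots,\mathcal E_K(s^{(K)})\big),$$
*where $\mathcal E_k$ is a homeomorphism from $\mathcal S_k$ onto an open subset of $\mathbb R^{d_k}$.*

*Proof sketch.* Each coordinate is a product of factor eigenfunctions, and each nonconstant one has a zero. The model case is $z_1=xy$ on $\mathbb R^2$. Its zero set is a cross, which the remaining coordinates must embed. A cross does not embed in a line, so $m\ge3$. A Borsuk–Ulam argument shows that these costs add over disjoint crossings, even when the zero sets are irregular. □

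### 3.3 Overcomplete Codes and the Surplus Bound

**Theorem 2 (Surplus bound).** *Under Assumptions 1–3, every exact model has at most $(d+2)(m-D)$ entangled factors.*

*Proof sketch.* Disjoint crossings correspond to matchings in an auxiliary graph. Its Gallai–Edmonds decomposition gives a set $X$ of hub factors and splits the other factors into clusters. Theorem 1 limits the hubs and the nonsingleton clusters. For the singletons, observe that freezing a factor at a zero of an eigenfunction erases a coordinate. Each entangled singleton therefore needs a spare dimension of its own. The spare dimensions come either from the surplus or from the at most $d|X|$ dimensions of the hubs. □

**Why counting mixed coordinates does not suffice.** A small surplus does not imply that few coordinates are mixed. Nor does Theorem 1 alone bound the entangled factors, since arbitrarily many crossings can share one hub. The next result shows that a single extra dimension can allow every coordinate to be mixed.

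### 3.4 Sharpness in Every Dimension

**Theorem 3 (Attainment of the surplus bound).** *For all $d,e\ge1$, there is a system satisfying Assumptions 1–4 with $K=(d+2)e$ factors, largest factor dimension $d$, smooth positive transition densities, and real spectrum, which has an exact model with $m=D+e$ and no pure coordinate. Thus all $(d+2)e$ factors are entangled. The encoder is smooth and bi-Lipschitz.*

*Proof sketch.* Take one $d$-dimensional hub and $d+1$ scalar factors. Give each scalar factor two coordinates, which also carry one measurement of the hub. Each measurement is ambiguous for some pairs of hub states. We arrange that no pair is ambiguous for two measurements, and that any $d$ measurements determine the hub. Finite-rank Markov kernels realize the required functions as eigenfunctions. Then take $e$ copies. □

### 3.5 Robust Approximate Recovery

**Theorem 4 (Stability).** *Under Assumptions 1–4, fix $\theta\in(0,1)$. There are constants $\kappa,c>0$ and a finite set $\mathcal Q\subset\mathcal S$, depending only on $P,V,\theta$, with the following property. Suppose that a diagonal model has an $L$-Lipschitz decoder and satisfies*
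$$|\lambda_i|\ge\theta,\qquad\|z_i\|_V=1,\qquad\|Pz_i-\lambda_iz_i\|_V\le\varepsilon,\qquad\max_{s\in\mathcal Q}\|\mathcal D(\mathcal E(s))-s\|_2\le\eta.$$
*If $\kappa\varepsilon<1$ and $\eta+\sqrt m\,L\varepsilon<c$, then there are an exact model $(z_i^0)_i$ of latent dimension at most $m$ and nonzero scalars $c_i$ such that*
$$\|z_i-c_iz_i^0\|_V\le\kappa\varepsilon\qquad\text{for all }i.$$
*Theorems 1 and 2 apply to this exact model.*

*Proof sketch.* Riesz projectors place each coordinate near one of finitely many eigenlines. If the selected eigenfunctions took equal values at two distinct states, those states would have nearly equal learned codes. The decoder could not then reconstruct both. □

**Role of the decoder.** The condition on $L\varepsilon$ has the right order: Section 4 gives entangled square models with $\eta=0$, $\varepsilon\to0$, and $L=O(1/\varepsilon)$. The theorem also covers weak coupling. Replacing a coupled kernel $P'$ by a product kernel $P$ adds at most $\|P'-P\|_{C_V\to C_V}$ to the residual.

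### 3.6 Gaussian Linear Systems

Call a matrix with eigenvalues $a_1,\dots,a_D$ *non-resonant* if the products $a^\alpha=\prod_ja_j^{\alpha_j}$, for $\alpha\in\mathbb Z_{\ge0}^D$, are distinct.

**Theorem 5 (Generic linear systems with nonlinear encoders).** *Let $s_{t+1}=As_t+\xi_t$, where $A=\bigoplus_kA_k$ has spectral radius below one. Let the noise be i.i.d., centered Gaussian, nondegenerate, and independent across factors. If $A$ is non-resonant, as holds for Lebesgue-almost every such $A$, then Assumptions 1–4 hold. If also $d\le2$, then every exact model with $m=D$ has a linear encoder.*

*Proof sketch.* The eigenfunctions are the Wick monomials in the eigen-coordinates of $A$, with eigenvalues $a^\alpha$. A winding-number argument gives Assumption 3. Theorem 1 reduces linearity to a single factor. In dimensions one and two, monotonicity, convexity, and the number of ends of a nodal curve exclude higher degrees. □

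## 4 Analytic Illustrations

Table 1 gives closed-form examples that test the hypotheses. In the Gaussian rows, the stationary covariance is the identity, and scalar factors have poles $a_1,a_2,\dots$.

Table 1: Entangled models at the boundary of the theorems.

| Row | System | Encoder | Poles | Point illustrated |
|---|---|---|---|---|
| 1 | Noiseless, $a_1^\rho=a_2$ | $(x,\ y+\lvert x\rvert^\rho)$ | $a_1,a_2$ | Noise is needed |
| 2 | Gaussian, $a_3=a_1a_2$ | $(x_1,\ x_2,\ x_3+x_1x_2)$ | $a_1,a_2,a_3$ | Disjoint spectra do not suffice |
| 3 | Gaussian, $A=aI_2\oplus bI_4$ | $(x,\ q(x)y)$ | $a,\ a^2b$ | Repetition within factors matters |
| 4 | Two annuli | $(\zeta_1,\ \zeta_1\zeta_2)$ | $\mu_1,\ \mu_1\mu_2$ | Assumption 3 cannot be dropped |
| 5 | Gaussian, non-resonant | $(x_1x_3-\varepsilon x_2,\ x_2x_3+\varepsilon x_1,\ x_3)$ | $a_1a_3,\ a_2a_3,\ a_3$ | $L\varepsilon$ must be small |
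| 6 | Gaussian, non-resonant | $(x,\ xy,\ (x^2-1)y)$ | $a_1,\ a_1a_2,\ a_1^2a_2$ | Surplus entangles linear systems too |

Rows 1, 2, and 6 are exact by direct calculation. In row 3, regard $y\in\mathbb R^4$ as a quaternion and put
$$q(x)=(x_1^2-1)+(x_2^2-1)\mathbf i+x_1x_2\mathbf j.$$
All three components have eigenvalue $a^2$ and they have no common zero. The model is therefore exact for all $a,b\in(0,1)$.

In row 4, each factor is $\{1<|\zeta|<2\}$. Its transition density relative to the uniform law is $1+2\operatorname{Re}(\mu_k\zeta\overline{\zeta'})/\mathbb E|\zeta|^2$. The nonzero eigenvalues are $1,\mu_k,\bar\mu_k$, with eigenfunctions $1,\zeta,\bar\zeta$. For small generic complex $\mu_k$, Assumptions 1 and 2 hold, but $\zeta$ never vanishes.

In row 5, the residual is $O(\varepsilon)$. With $\zeta=x_1+ix_2$, we have $Z:=z_1+iz_2=\zeta(x_3+i\varepsilon)$. Hence
$$\varepsilon|\zeta-\tilde\zeta|\le|Z-\tilde Z|+|\tilde\zeta|\,|x_3-\tilde x_3|.$$
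Any fixed bounded set is therefore reconstructed exactly by an $O(1/\varepsilon)$-Lipschitz decoder, while $z_1$ converges to the mixed function $x_1x_3$.

## 5 Discussion & Conclusion

### 5.1 Discussion

**What the nodal view explains.** In the linear theory, separation comes from assigning each pole to one factor. A nonlinear encoder also has access to products of poles from different factors, and these are predicted without systematic error. Prediction alone cannot exclude them. Reconstruction excludes them when there is no spare dimension, and limits their effect when there are few.

**Scope of the implications.** Theorem 2 applies to any injective selection of eigenfunctions, however it was found. For scalar factors, overestimating the state dimension by one endangers at most three factors, even if the world has thousands. An aligned factor may still appear in mixed coordinates, but those coordinates are not needed to decode it.

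### 5.2 Limitations & Future Work

The results are population statements. An exact model of a given dimension need not exist for a nonlinear system. Minimizing total prediction risk need not produce one, because the conditional variance also depends on the encoder. Theorem 4 uses a weighted uniform residual, and its constants depend on the system. Controlled systems are covered only when the assumptions hold for some fixed action.

Two questions remain open for Gaussian linear systems. The worst-case number of entangled factors per surplus dimension lies between $1$, by row 6, and $d+2$. The extremal systems in Theorem 3 are not Gaussian. We also do not know whether the linearity conclusion of Theorem 5 extends to $d\ge3$.

### 5.3 Conclusion

For independent noisy factors with simple spectrum and no free phase, diagonal latent dynamics identify the factors through any continuous square encoder. Each additional latent dimension can entangle at most $d+2$ factors, and this constant is optimal.

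## A Full Proofs

For a set $J$ of coordinates and a set $U$ of factors, write $w(J)=\sum_{i\in J}w_i$ and $D_U=\sum_{k\in U}d_k$.

### A.1 Proof of Theorem 1

Throughout Sections A.1 and A.2, the model is exact and Assumptions 1–3 hold.

**Lemma 1 (Product form).** *Each nonconstant coordinate satisfies, everywhere on $\mathcal S$,*
$$z_i(s)=c_i\prod_{k\in S_i}f_{ik}(s^{(k)}),$$
*where $c_i\neq0$ and $f_{ik}$ is a continuous mean-zero eigenfunction of $P_k$. Either $f_{ik}$ is real-valued, or its eigenvalue is nonreal and $w_i=2$. Every $f_{ik}$ has a zero.*

*Proof.* Write $z=z_i$ and $\lambda=\lambda_i$. Let $\tilde P_k$ act as $P_k$ on the $k$th variable. It commutes with $P$, so it preserves $\ker(P-\lambda)=\mathbb Cz$. Thus $\tilde P_kz=\mu_kz$, with $\prod_k\mu_k=\lambda$. Put $N_k=\ker(P_k-\mu_k)$, and let $\pi_{-k}$ be the law of the other factors. Then
$$z\in\bigcap_k\big(N_k\otimes L^2(\pi_{-k})\big)=N_1\otimes\cdots\otimes N_K\subseteq\ker(P-\lambda).$$
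Each $N_k$ is therefore a line, and $z=\prod_kf_k$ almost everywhere with $f_k\in N_k$.

It follows that
$$z(s)\,z(\tilde s)^{K-1}=\prod_kz(s^{(k)},\tilde s^{(-k)})$$
for $\pi\otimes\pi$-almost every $(s,\tilde s)$. By continuity and full support, this holds everywhere. By Fubini's theorem, we can choose $\tilde s$ such that $z(\tilde s)\ne0$ and every slice $z(\cdot,\tilde s^{(-k)})$ belongs to $N_k$. These slices give an everywhere-valid factorization into continuous functions, which we again call $f_k$.

If $\mu_k=1$, then $N_k$ consists of the constants. Otherwise stationarity gives $\int f_k\,d\pi_k=\mu_k\int f_k\,d\pi_k$, so $f_k$ has mean zero and is nonconstant. If $\mu_k$ is real, then $N_k$ is closed under conjugation, and $f_k$ can be scaled to be real. If $z$ is real, then its slices are real, and so is every $\mu_k$.

A real nonconstant $f_k$ takes both signs, and has a zero by connectedness. In the nonreal case, Assumption 3 supplies a zero. □

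**Lemma 2 (Nodal charts).** *For each $f=f_{ik}$, there are an integer $b$ with $1\le b\le w_i$, a continuous injection $\chi:[-1,1]^{d_k-b}\times[-1,1]^b\to\mathcal S_k$, and a continuous $\mathbb R^b$-valued map $\tau$ on the same cube, such that*
$$\tau(u,t)=0\ \Longrightarrow\ f(\chi(u,t))=0,\qquad\qquad t_j\tau_j(u,t)\ge1\ \text{ whenever }|t_j|=1.$$

*Proof.* If the eigenvalue is nonreal, choose a chart in which the submanifold from Assumption 3 is $\{t=0\}$, and put $\tau=t$. If $f$ is real and its zero set has interior, take a box inside that set, with $b=1$ and $\tau=t$.

In the remaining case, the relative closures of $\{f>0\}$ and $\{f<0\}$ are nonempty and cover $\mathcal S_k$. They meet by connectedness, so some ball in $\mathcal S_k$ contains points of both signs. Let $\chi$ parametrize a thin box around the segment joining two such points, with $f<0$ on the face $t=-1$ and $f>0$ on the face $t=1$. Take $b=1$, and let $\tau$ be a large positive multiple of $f\circ\chi$. □

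**Lemma 3 (Borsuk–Ulam with implicit variables).** *Let $N\ge1$ and $B=[-1,1]^r$, where $r\ge0$. Let $\Phi:\mathbb S^{N-1}\times B\to\mathbb R^r$ and $G:\mathbb S^{N-1}\times B\to\mathbb R^{N-1}$ be continuous, with $t_j\Phi_j(\omega,t)>0$ whenever $|t_j|=1$. Then some $\omega,t,t'$ satisfy*
$$\Phi(\omega,t)=\Phi(-\omega,t')=0,\qquad G(\omega,t)=G(-\omega,t').$$

*Proof.* On $\mathbb S^{N-1}\times B\times B$, define
$$F_1=\big(\Phi(\omega,t),\ \Phi(-\omega,t'),\ G(\omega,t)-G(-\omega,t')\big),\qquad F_0=\big(t,\ t',\ (\omega_1,\dots,\omega_{N-1})\big).$$
Both maps intertwine the free involution $(\omega,t,t')\mapsto(-\omega,t',t)$ with the linear involution $(p,p',g)\mapsto(p',p,-g)$. They thus define sections of a vector bundle over the compact quotient. The rank of the bundle and the dimension of the quotient both equal $2r+N-1$.

By the sign condition, the linear homotopy between the sections has no zero on the boundary. The section $F_0$ has exactly one zero, the orbit $(\pm e_N,0,0)$, and it is transverse. Suppose that $F_1$ has no zero. Approximate the homotopy by a smooth one that is transverse to the zero section, still starts at $F_0$, and has no zeros on the boundary or at its end. Its zero set is a compact one-manifold with exactly one boundary point, which is impossible. □

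**Lemma 4 (Crossing inequality on a slice).** *Let $U$ be a nonempty set of factors, and freeze all other factors at arbitrary values. Let $J$ contain every coordinate that is nonconstant on the resulting slice. If there are $\nu\ge0$ disjoint crossings with coordinates in $J$ and factors in $U$, then $w(J)\ge D_U+\nu$.*

*Proof.* Let crossing $l$ use coordinate $i_l$. Take the charts of Lemma 2 for its two factors, ordered so that their integers $b$ satisfy $a_l\ge b_l$. For each remaining factor of $U$, take any box, with no $t$-variables. The product is an injective chart $\chi(u,t)$ into the slice, where
$$t\in[-1,1]^r,\qquad u\in[-1,1]^{D_U-r},\qquad r=\sum_l(a_l+b_l).$$
Concatenate the maps $\tau$ into a map $\tau(u,t)\in\mathbb R^r$.

For $(v,q)\in\mathbb R^{a_l}\times\mathbb R$, define
$$\psi_l(v,q)=\tfrac14\Big((\|v\|-q)_+\,v,\ \ (q-\|v\|)_+\,e_1\Big)\in\mathbb R^{a_l}\times\mathbb R^{b_l}.$$
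At least one of its two blocks is zero. Moreover, $\psi_l(v,q)=\psi_l(-v,-q)$ only if $(v,q)=0$. Indeed, equality of the second blocks forces $|q|\le\|v\|$, and equality of the first blocks then gives $2\|v\|v=0$.

Put
$$N=D_U-r+\sum_l(a_l+1)=D_U+\sum_l(1-b_l).$$
Write $\omega=(u,(v_l,q_l)_l)\in\mathbb S^{N-1}$ and $\psi(\omega)=(\psi_l(v_l,q_l))_l$. Define
$$\Phi(\omega,t)=\tau(u,t)-\psi(\omega),\qquad G(\omega,t)=\big(z_i(\chi(u,t))\big)_{i\in J\setminus\{i_1,\dots,i_\nu\}}.$$
The entries of $\psi$ have modulus at most $1/2$, so $\Phi$ satisfies the sign condition of Lemma 3.

Suppose that $w(J)-\sum_lw_{i_l}\le N-1$. Pad $G$ with zeros and apply Lemma 3. Put $s=\chi(u,t)$ and $s'=\chi(-u,t')$. At both states, one block of $\tau$ vanishes for each crossing, so every $z_{i_l}$ vanishes. The other coordinates in $J$ agree by the equation for $G$, and those outside $J$ are constant on the slice. Hence $\mathcal E(s)=\mathcal E(s')$, and so $s=s'$.

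Injectivity of $\chi$ gives $u=0$ and $t=t'$. The equations for $\Phi$ then give $\psi(\omega)=\psi(-\omega)$, so $\omega=0$, a contradiction. Therefore
$$w(J)\ge N+\sum_lw_{i_l}=D_U+\sum_l(1-b_l+w_{i_l})\ge D_U+\nu.\qquad\square$$

*Proof of Theorem 1.* Lemma 4, applied to all factors and all coordinates, gives $m\ge D+\nu$. If $m=D$, there is no crossing and hence no mixed coordinate. Let $I_k$ be the set of coordinates that are pure for $k$. Freezing the other factors shows that these coordinates are jointly injective on $\mathcal S_k$, and Lemma 4 gives $w(I_k)\ge d_k$. Since $\sum_kw(I_k)\le D$, equality holds for every $k$ and no coordinate is constant. Invariance of domain completes the proof. □

### A.2 Proof of Theorem 2

We use the following part of the Gallai–Edmonds theorem [Lovász and Plummer, 1986, Theorem 3.2.1]. In a finite graph $\mathsf G$, let $\mathsf D$ be the set of vertices missed by some maximum matching. Let $\mathsf A$ be the set of vertices outside $\mathsf D$ that have a neighbor in $\mathsf D$. Then every maximum matching:

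- matches all vertices of $\mathsf A$ to vertices in pairwise distinct components of $\mathsf G-\mathsf A$;
- covers all but at most one vertex of each component of $\mathsf G-\mathsf A$ by edges inside that component.

*Proof.* Put $e=m-D$. Form $\mathsf G$ with one vertex for each factor and two twin vertices $i',i''$ for each coordinate. Join the twins to each other and to every factor in $S_i$. Exchanging two twins is an automorphism, so
$$\mathsf A=X\cup\{i',i'':i\in Y\}$$
for a set $X$ of factors and a set $Y$ of coordinates.

A component $C$ of $\mathsf G-\mathsf A$ consists of a set $U_C$ of factors, possibly empty, and the twins of a set $J_C$ of coordinates. Every coordinate whose support meets $U_C$ lies in $J_C\cup Y$. Every coordinate in $J_C$ has support in $U_C\cup X$. Fix a maximum matching $M$, and put $\sigma=\sum_C\lfloor|U_C|/2\rfloor$.

*Counting crossings.* Each edge touches exactly one twin pair. A pair touches two edges of $M$ precisely when both twins are matched to factors, and such pairs give disjoint crossings. The matching has $|J_C|+\lfloor|U_C|/2\rfloor$ edges inside $C$. Hence $C$ contains at least $\lfloor|U_C|/2\rfloor$ disjoint crossings. In total,
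$$|M|=|X|+2|Y|+\sum_C|J_C|+\sigma=n+|X|+|Y|+\sigma,$$
so there are at least $|X|+|Y|+\sigma$ disjoint crossings. Theorem 1 gives
$$|X|+\sigma\le e.\tag{1}$$

*Isolating a component.* Fix $C$ with $U_C\ne\emptyset$. For $i\in Y$, the twins are matched to two factors of $S_i$ in distinct components. Choose one of them, $k(i)$, outside $U_C$. The factors $k(i)$ are distinct and lie outside $X$. Freeze each $k(i)$ at a zero of $f_{i,k(i)}$, and freeze the remaining factors outside $U_C$ arbitrarily. Every coordinate in $Y$ vanishes on this slice, so only coordinates in $J_C$ can vary. Lemma 4 gives
$$w(J_C)\ge D_{U_C}+\lfloor|U_C|/2\rfloor.\tag{2}$$

*Entangled singletons.* Suppose that $U_C=\{k\}$ and that $k$ is entangled. The coordinates in $J_C$ are jointly injective on the slice, so some $j\in J_C$ is mixed. Its support contains a factor $x\in X$. The value of this factor was arbitrary above, so we may also freeze it at a zero of $f_{jx}$. Lemma 4 then applies to $J_C\setminus\{j\}$ and gives
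$$w(J_C)\ge d_k+1.\tag{3}$$

*Summing.* Let $n_1$ be the number of entangled singletons. The sets $J_C$ are disjoint, so (2) and (3) give $m\ge D-D_X+\sigma+n_1$. Hence
$$n_1\le e+d|X|-\sigma.$$
If $|U_C|\ge2$, then $|U_C|\le3\lfloor|U_C|/2\rfloor$. The number of entangled factors is therefore at most
$$|X|+n_1+3\sigma\le e+(d+1)|X|+2\sigma\le e+(d+1)(|X|+\sigma)\le(d+2)e,$$
where the last step is (1). □

### A.3 Proof of Theorem 3

*Proof.* We first construct an encoder for $e=1$. The factors are a hub $x\in(0,1)^d$ and scalars $y_0,\dots,y_d\in(-1,1)$, all with uniform laws. Thus $D=2d+1$. We verify injectivity on the closed box.

*Functions of the scalar factors.* Put
$$\gamma(y)=(g_1(y),g_2(y))=\Big(y,\ y+\tfrac14\big(y^2-\tfrac13\big)\Big).$$
Both components have mean zero and positive derivative on $[-1,1]$, and $\gamma$ never vanishes. If $\gamma(\tilde y)=c\gamma(y)$, then $\tilde y=cy$ and $(c-1)(cy^2+\tfrac13)=0$. For $c\ne1$ this gives $c\le-1/3$, and symmetry gives $1/c\le-1/3$. Thus
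$$\gamma(\tilde y)=c\gamma(y)\quad\Longrightarrow\quad c=1\ \text{ or }\ c\in[-3,-\tfrac13].\tag{4}$$
Set $\delta=\min\|\gamma\|/(4\max\|\gamma\|)\le1/4$.

*Functions of the hub.* Choose $e^5<p_0<\dots<p_d$, with $e^5$ denoting $\exp(5)$, growing fast enough that the intervals
$$W_k=\Big[\frac{\log p_k-5}{p_k},\ \frac{\log p_k+5}{p_k}\Big]\subset(0,\tfrac12)$$
are pairwise disjoint. Put $v_k=p_k(1,\beta k,\dots,\beta k^{d-1})$, with $\beta>0$ so small that the last $d-1$ entries of each $v_k$ sum to at most one. Any $d$ of these vectors are independent, by the Vandermonde determinant. Define
$$\phi_k(x)=\frac{\exp(-\langle v_k,x\rangle)}{\int_{[0,1]^d}\exp(-\langle v_k,u\rangle)\,du}-1.$$
Each $\phi_k$ has mean zero and exceeds $-1$, and any $d$ of them determine $x$.

The last $d-1$ variables contribute at most one in absolute value to each of the logarithms of the numerator and denominator. Also $|\log(1-\exp(-p_k))|\le1$. Hence
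$$\big|\log(1+\phi_k(x))-(\log p_k-p_kx_1)\big|\le3.$$
Since $\log4<2$, it follows that
$$\max\{\phi_k(x),\phi_k(\tilde x)\}\in[-\tfrac12,3]\quad\Longrightarrow\quad\min\{x_1,\tilde x_1\}\in W_k.\tag{5}$$

Choose a smooth $h_k:\mathbb R\to[-\delta,\delta]$, supported in $[-\delta,\delta]$, with $h_k(0)\ne0$ and $\int h_k(\phi_k(x))\,dx=0$. To do so, take a bump at zero, subtract a suitable multiple of a bump supported just to the right of zero, and rescale. This is possible because the support of the law of $\phi_k$ contains a neighborhood of zero. Put $\hat\phi_k=\phi_k+h_k\circ\phi_k$. The functions $\phi_k$ and $\hat\phi_k$ have no common zero.

*The encoder.* Use the $2d+2=D+1$ mixed coordinates
$$\mathcal E(x,y)=\big(\phi_k(x)g_1(y_k),\ \ \hat\phi_k(x)g_2(y_k)\big)_{k=0}^d.$$
Suppose that $\mathcal E(x,y)=\mathcal E(\tilde x,\tilde y)$. Consider an index $k$ with $p:=\phi_k(x)\ne q:=\phi_k(\tilde x)$, and assume by symmetry that $|q|\le|p|$. There are three cases.

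- If $|q|>\delta$, then $p\gamma(y_k)=q\gamma(\tilde y_k)$. By (4), one of $p,q$ lies in $(-1,0)$ and the other in $(0,3)$.
- If $|q|\le\delta<|p|$, then $|p|\min\|\gamma\|\le2\delta\max\|\gamma\|$, so $|p|\le1/2$.
- If $|p|\le\delta$, then both numbers have modulus at most $1/4$.

In every case (5) applies. The intervals $W_k$ are disjoint, so there is at most one such index. The other $d$ indices give $x=\tilde x$. For each $k$, one of $\phi_k(x),\hat\phi_k(x)$ is nonzero, and both $g_1$ and $g_2$ are injective. Hence $y=\tilde y$.

The encoder is also an immersion. Let $(\dot x,\dot y)$ lie in the kernel of its derivative. By (5) with $\tilde x=x$, at least $d$ indices satisfy $|\phi_k(x)|>\delta$. For these,
$$\langle\nabla\phi_k(x),\dot x\rangle\,\gamma(y_k)+\phi_k(x)\,\dot y_k\,\gamma'(y_k)=0.$$
Since $\det(\gamma,\gamma')=\frac14(y^2+\frac13)>0$, we get $\langle v_k,\dot x\rangle=0$ for $d$ indices. Thus $\dot x=0$, and then $\dot y=0$. A smooth injective immersion of a compact box is bi-Lipschitz.

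*The dynamics.* The hub functions $\phi_k,\hat\phi_k$ are linearly independent. Indeed, on $\{x_1>1/2\}$ all $h_k\circ\phi_k$ vanish, and the $\phi_k$ are independent there because the $v_k$ are distinct and nonzero. The functions $h_k\circ\phi_k$ are themselves nonzero with disjoint supports. The functions $g_1,g_2$ are also independent.

Given bounded, linearly independent, mean-zero functions $f_1,\dots,f_r$ on a factor, let $f_j^\vee$ be the $L^2$-dual basis in their span. Relative to the uniform law, define the transition density
$$1+\sum_j\mu_jf_j(u)f_j^\vee(u').$$
For small $\mu_j>0$ it is positive, and it integrates to one in each variable. Its operator has range spanned by $1,f_1,\dots,f_r$, which are eigenfunctions with eigenvalues $1,\mu_1,\dots,\mu_r$.

Now take $e$ independent copies of the construction. Let all the $\mu_j$, across all factors and copies, be reciprocals of distinct large primes. The product operator has finite rank, and its range has a basis of product eigenfunctions with distinct positive eigenvalues. Assumptions 1–4 hold with $V=1$. Every coordinate of the concatenated encoder is a mixed eigenfunction, and $m=D+e$. □

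### A.4 Proof of Theorem 4

*Proof.* Let $\mu_1,\dots,\mu_r$ be the eigenvalues of $P$ on $C_V$ with modulus at least $\theta$. This finite set contains $1$ and is closed under conjugation. Choose eigenfunctions $\varphi_j$, real when $\mu_j$ is real, and let $\Pi_j$ be the rank-one Riesz projectors. Put $\Pi_0=I-\sum_{j\ge1}\Pi_j$. The operator $P\Pi_0$ has spectral radius below $\theta$. Let $g$ be the least distance between distinct $\mu_j$, or $g=1$ if $r=1$, and set
$$\kappa=\sup_{|\lambda|\ge\theta}\|(\lambda-P\Pi_0)^{-1}\Pi_0\|+\frac2g\sum_{j=1}^r\|\Pi_j\|<\infty.$$

For each subfamily of $\{\varphi_j\}$ that is not jointly injective, choose two distinct states at which all its members agree. Let $\mathcal Q$ collect these finitely many pairs, and let $\Delta>0$ be the least distance within a chosen pair. Put
$$V_{\mathcal Q}=\max_{\mathcal Q}V,\qquad c=\frac{\Delta}{2\max\{1,\kappa V_{\mathcal Q}\}}.$$

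With $R_i=(\lambda_i-P)z_i$, we have
$$\Pi_0z_i=(\lambda_i-P\Pi_0)^{-1}\Pi_0R_i,\qquad(\lambda_i-\mu_j)\Pi_jz_i=\Pi_jR_i.$$
If every $\mu_j$ were at distance at least $g/2$ from $\lambda_i$, these identities would give $1=\|z_i\|_V\le\kappa\varepsilon<1$. Thus exactly one eigenvalue $\mu_{j(i)}$ is closer than $g/2$. By uniqueness and conjugation symmetry, it is real if $\lambda_i$ is real. The same identities give
$$\|z_i-\Pi_{j(i)}z_i\|_V\le\kappa\varepsilon<1.$$
Hence $\Pi_{j(i)}z_i=c_i\varphi_{j(i)}$ with $c_i\ne0$. Put $z_i^0=\varphi_{j(i)}$. These coordinates lie in $L^2(\pi)$ and have total width at most $m$.

Suppose that they are not jointly injective, and let $s,s'\in\mathcal Q$ be the corresponding chosen pair. Then $\|\mathcal E(s)-\mathcal E(s')\|_2\le2\sqrt m\,\kappa\varepsilon V_{\mathcal Q}$, and therefore
$$\Delta\le\|s-s'\|_2\le2\eta+2\sqrt m\,L\kappa\varepsilon V_{\mathcal Q}<\Delta.$$
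This contradiction shows that $(z_i^0)_i$ is the encoder of an exact model. □

### A.5 Proof of Theorem 5

*Proof.* *Genericity.* Matrices with a zero or repeated eigenvalue form a null set. Elsewhere, the map from $A$ to its real eigenvalues and to the moduli and arguments of its conjugate pairs is locally a submersion. A relation $a^\alpha=a^\beta$ with $\alpha\ne\beta$ imposes a nontrivial linear condition on the log-moduli, or on the arguments modulo $2\pi$. There are countably many relations, and each defines a null set.

*Assumptions 1 and 2.* The stationary law is a nondegenerate Gaussian that is a product over factors, which gives Assumption 1. Choose linear forms with $\ell_j(As)=a_j\ell_j(s)$, real for real eigenvalues and conjugate for conjugate eigenvalues. With $\ell_u=\sum_ju_j\ell_j$, define the Wick monomials by
$$\exp\Big(\ell_u(s)-\tfrac12\mathbb E_\pi[\ell_u^2]\Big)=\sum_\alpha\frac{u^\alpha}{\alpha!}H_\alpha(s).$$
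The stationary covariance satisfies $\Sigma=A\Sigma A^\top+\operatorname{Cov}(\xi_t)$. Hence applying $P$ to the left side replaces $u_j$ by $a_ju_j$, and $PH_\alpha=a^\alpha H_\alpha$. The generating function also gives
$$H_\alpha=\ell^\alpha+\text{lower-degree terms},\qquad\frac{\partial H_\alpha}{\partial\ell_j}=\alpha_jH_{\alpha-e_j},\qquad H_\alpha(-s)=(-1)^{|\alpha|}H_\alpha(s).$$

The $H_\alpha$ with $|\alpha|=r$ form a basis of the $r$th Wiener chaos, and $L^2(\pi)$ is the orthogonal sum of these spaces [Janson, 1997, Chapters 2–3]. Each is invariant under $P$, so the projections onto them commute with $P$. By non-resonance, every eigenfunction or generalized eigenfunction is a multiple of a single $H_\alpha$. This proves Assumption 2. The same description applies to each factor.

*Assumption 3.* Suppose that $H_\alpha$ is an eigenfunction on factor $k$ with nonreal eigenvalue. Some conjugate pair $\zeta,\bar\zeta$ of eigen-coordinates then has unequal exponents $p\ne q$. Let $u\in\mathbb R^{d_k-2}$ collect the other real coordinates. The leading term of $H_\alpha$ is $\zeta^p\bar\zeta^qM(u)$, with $M$ a nonzero homogeneous polynomial.

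Choose a closed ball $B$ on which $M$ does not vanish. For large $R$, the leading term dominates on $\{|\zeta|=R,\ u\in RB\}$. For each such $u$, the function $H_\alpha(\cdot,u)$ has winding number $p-q\ne0$ on the circle, so it has a zero inside. The zero set of $H_\alpha$ is thus a proper real algebraic set whose projection to $\mathbb R^{d_k-2}$ has interior. Its dimension is $d_k-2$ or $d_k-1$, and it contains a smooth submanifold of that dimension [Bochnak et al., 1998, Chapter 2].

*Assumption 4.* Choose a norm with $\|As\|_*\le\rho\|s\|_*$ for some $\rho<1$, and put $V(s)=\exp\|s\|_*$. For $\|f\|_V\le1$,
$$|Pf(s)|/V(s)\le\mathbb E[\exp\|\xi_t\|_*]\,\exp\big(-(1-\rho)\|s\|_*\big).$$
Differentiating the Gaussian density bounds $\nabla Pf$ on compact sets, uniformly in $f$. The Arzelà–Ascoli theorem gives compactness. Algebraic simplicity follows from $C_V\subset L^2(\pi)$ and the description of generalized eigenfunctions above.

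*Linearity.* By Theorem 1, it suffices to consider an injective family of nonconstant eigenfunctions of total width $d_k$ on one factor. There are three cases.

(i) Let $d_k=1$. The coordinate is a multiple of $H_p$. For $p\ge2$, its derivative is a nonzero multiple of the mean-zero function $H_{p-1}$ and so changes sign. Injectivity forces $p=1$.

(ii) Let $d_k=2$, with conjugate eigen-coordinates $\zeta,\bar\zeta$. By non-resonance, only the $H_{p,p}$ have real eigenvalues. They are even, so two of them cannot be jointly injective. The encoder is therefore a multiple of a single $H_{p,q}$ with $p\ne q$. It maps a large circle to a simple closed curve with winding number $p-q$, so $|p-q|=1$. After conjugation, assume $q=p-1$.

The real polynomial $G=H_{p,p}$ grows superlinearly, and $\partial_{\bar\zeta}G=pH_{p,p-1}$, so $\nabla G$ is injective. For each $\zeta_0$, the function $G-\langle\nabla G(\zeta_0),\cdot\rangle$ attains its minimum at its only critical point, which is $\zeta_0$. Hence $G$ is convex, and its Laplacian $4p^2H_{p-1,p-1}$ is nonnegative. For $p\ge2$, this is a nonzero function of mean zero, a contradiction. Thus $p=1$.

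(iii) Let $d_k=2$, with real eigen-coordinates $x,y$. The encoder is an injective polynomial map $\mathbb R^2\to\mathbb R^2$. Every such map is surjective [Białynicki-Birula and Rosenlicht, 1962], and hence a homeomorphism. The zero set of each coordinate $H_{p,q}$ is therefore a closed copy of $\mathbb R$, which has two ends.

As $|y|\to\infty$, the function $y^{-q}H_{p,q}(x,y)$ converges locally uniformly to $H_{p,0}(x)$. This is a rescaled Hermite polynomial with $p$ simple real roots. The symmetric statement holds as $|x|\to\infty$. The zero set consequently meets the boundary of every large square $[-R,R]^2$ in at least $2(p+q)$ points. For large $R$, the number of such points on a real algebraic curve equals its number of ends, by semialgebraic triviality [Bochnak et al., 1998, Chapter 9]. Thus $p+q=1$.

In all cases, each coordinate is a multiple of some $\ell_j$, so the encoder is linear. □
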